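# Generalized Random Forests Are Asymptotically Gaussian at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem for generalized random forests holds at a rate far from minimax, with an exponent inversely proportional to the number of features. We show that gradient-based splitting does much better. Suppose the parameter of interest depends locally on $d$ features, and that its heterogeneity can be detected by single splits. Then, with suitable leaf and subsample sizes, the forest is asymptotically Gaussian and centered at the truth, with a standard error that exceeds $n^{-1/(d+2)}$ by a factor diverging as slowly as one likes. No estimator is uniformly Gaussian and centered when this factor stays bounded. Nuisance parameters may depend on all features. We give confidence intervals that adapt to $d$, and apply the results to quantile regression, instrumental variables and partial effects under confounding.

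## 1. Introduction

Generalized random forests, due to Athey, Tibshirani and Wager (2019; henceforth ATW), estimate a parameter $\theta(x)$ which, together with a nuisance parameter $\nu(x)$, solves

$$\mathbb E\left[\psi_{\theta(x),\nu(x)}(O_i)\mid X_i=x\right]=0,\qquad x\in[0,1]^p .$$

The main result of ATW, their Theorem 5, concerns honest trees whose splits put a fraction at least $\omega$ of the points in each child and use each feature with probability at least $\pi$. It states that $(\hat\theta(x)-\theta(x))/\sigma_n\Rightarrow\mathcal N(0,1)$ for subsamples of size $n^\beta$, provided

$$0<1-\beta<\left(1+\frac1\pi\,\frac{\log\omega}{\log(1-\omega)}\right)^{-1}. \tag{1}$$

Up to logarithms, $\sigma_n=n^{-(1-\beta)/2}$. Since $\pi\le1/p$, this exponent is below $1/(2+14p)$ when $\omega\le1/5$. In the first causal forest simulation of ATW, the treatment effect depends on two features, and with $p=20$ the guaranteed exponent is below $1/280$.

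The proof of that theorem never uses the gradient-based splitting rule that distinguishes the method. This paper uses it, and raises the exponent in the same model to $1/4$. In general we obtain a centered Gaussian limit with

$$\sigma_n\le a_n^2\,n^{-1/(d+2)}$$

for any prescribed $a_n\to\infty$, where $d$ counts the features on which $\theta$ depends near $x$. There is no logarithmic loss, and the divergence of $a_n$ is necessary for any estimator. For leaves of fixed size, the admissible range of $\beta$ widens to $((d+2)/(d+4),1)$ as the splitting rule is allowed to examine all features.

The main additional assumption is that single splits can detect the heterogeneity of $\theta$. For conditional means and treatment effects, we show that this holds for generic smooth $\theta$. If the first few splits cycle through the features, it suffices that the relevant partial derivatives at $x$ are nonzero.

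Two issues arise beyond least-squares regression. First, the pseudo-outcomes are recomputed at each node from nuisance estimates that may vary with every feature, and we must show that this variation does not attract splits. Second, the leaves need not shrink in the irrelevant directions, so $\hat\nu(x)$ need not be consistent. We therefore linearize around a pooled parameter rather than around $(\theta(x),\nu(x))$.

### 1.1 Related Work

The Gaussian theory of honest forests goes back to Wager and Athey (2018). We use their Hájek projection strategy, the potential nearest neighbor geometry of Lin and Jeon (2006), and the influence function viewpoint of ATW. Peng, Coleman and Mentch (2022) and Ritzwoller and Syrgkanis (2026) sharpen the underlying $U$-statistic approximations. Oprescu, Syrgkanis and Wu (2019) allow estimated nuisance functions, and Friedberg et al. (2021) enlarge the range (1) by a local linear correction. In these works the rate of a centered limit still deteriorates with $p$.

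Inference at or near the minimax rate is available for neighborhoods that ignore the outcomes. Examples are Mondrian forests (Cattaneo, Klusowski and Underwood, 2023) and, for moment equations, subsampled nearest neighbors (Khosravi, Lewis and Syrgkanis, 2019). Their rates involve the dimension of the feature distribution, which here is $p$. Syrgkanis and Zampetakis (2020) prove a sparsity-adaptive central limit theorem for regression forests with binary features.

For the estimation error of greedy regression trees, Chi et al. (2022) and Mazumder and Wang (2023) derive rates from a sufficient impurity decrease condition, of which our Assumption 5 is a pointwise relative. Closest to our analysis of a single tree, Xu, Cai and Tan (2026) show under structural assumptions that suitably stopped CART attains locally adaptive pointwise rates. Bettinger, Portier and Saumard (2026) identify regular cell shape as the key to optimal rates and impose it as a constraint. Zhang, Ji and Bradic (2024) control cell shape by cycling through the features. To our knowledge, no earlier result gives a Gaussian limit at the optimal rate for greedy forests with continuous features, even for conditional means.

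## 2. Generalized Random Forests

### 2.1 Forest Weights

We observe $n$ independent and identically distributed examples $O_i$, each of which includes its feature vector $X_i$. Fix a test point $x$. Write $\vartheta=(\theta,\nu)\in\mathcal B\subset\mathbb R^m$, and let $\xi$ be the first coordinate vector.

Each of $B$ trees independently draws two disjoint random subsamples $J_1,J_2$, of size $s$ each. It is grown on $J_1$. Let $L_b$ be the leaf of tree $b$ containing $x$, and let $N_b$ count the points of $J_2$ in it. With $0/0=0$, set

$$\alpha_{bi}=\frac{\mathbf 1\{i\in J_2,\ X_i\in L_b\}}{N_b},\qquad \alpha_i=\frac1B\sum_{b=1}^B\alpha_{bi},\qquad \hat\vartheta\in\operatorname*{argmin}_{\vartheta\in\mathcal B}\Big\|\sum_i\alpha_i\psi_\vartheta(O_i)\Big\|.$$

The estimate $\hat\theta(x)$ is the first coordinate of $\hat\vartheta$. We assume that such minima are attained and that all selections and suprema are measurable. We write $L,N$ for generic copies of $L_b,N_b$.

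### 2.2 Gradient Trees

In a node $P$, let $\hat\vartheta_P$ minimize the norm of the node average of $\psi_\vartheta$, and let $A_P$ be the node average of $\nabla\psi_{\hat\vartheta_P}$. The pseudo-outcomes are $\rho_i=-\xi^\top A_P^{-1}\psi_{\hat\vartheta_P}(O_i)$. If $A_P$ is singular, any admissible split may be made. If $m=1$, the value of $A_P$ does not affect the split, so we take any nonzero number and do not need $\psi$ to be differentiable.

Suppose a split creates children with $n_1,n_2$ points and mean pseudo-outcomes $\bar\rho_1,\bar\rho_2$. ATW maximize $n_1\bar\rho_1^2+n_2\bar\rho_2^2$, which is equivalent to maximizing

$$\frac{\sqrt{n_1n_2}}{n_1+n_2}\,|\bar\rho_1-\bar\rho_2|. \tag{2}$$

**Specification 1.** Fix $\omega\in(0,1/5]$. A node with fewer than $2k$ points is a leaf. An axis-aligned split is admissible if each child receives at least $k$ points and at least a fraction $\omega$ of the points. Every other node is split by maximizing (2) over admissible splits on its candidate features, with children of positive volume. At depth $t<T$, the only candidate is feature $1+(t\bmod p)$. From depth $T$ on, the candidates form a nonempty random set, drawn independently at each node, that omits any given feature with probability at most $\epsilon<1$.

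The case $T=0$ is the algorithm of ATW. They draw a truncated Poisson$(m_{\rm try})$ number of candidates, for which one can take $\epsilon=\mathbb P[\text{Poisson}(m_{\rm try})<p]$. This is $o(1/\log n)$ once $m_{\rm try}\ge2\log\log n$.

## 3. Asymptotic Analysis

Throughout, $p$ and $m$ are fixed, and distances between features use the maximum norm. The letters $c,C$ denote positive constants depending only on $p,m,\omega$ and the constants in the assumptions. The limit theorems of this section are uniform over distributions that share these constants. Proofs are in the appendices.

Let $M_\vartheta(y)=\mathbb E[\psi_\vartheta(O)\mid X=y]$ and $V_\vartheta(y)=\nabla_\vartheta M_\vartheta(y)$. For a probability measure $\mu$ on $[0,1]^p$, write $M_\vartheta(\mu)$ and $V_\vartheta(\mu)$ for their integrals.

**Assumption 1 (Features).** The law $\mathbb P_X$ of $X$ has a Lipschitz density $f$ with $0<f_-\le f\le f_+$.

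**Assumption 2 (Pooled identification).** The set $\mathcal B$ is compact and convex, and $M,V$ are bounded and Lipschitz in $(\vartheta,y)$. For every $\mu$, the map $\vartheta\mapsto M_\vartheta(\mu)$ has a zero $\vartheta(\mu)=(\theta(\mu),\nu(\mu))$ at distance at least $c$ from the complement of $\mathcal B$, and $\|M_\vartheta(\mu)\|\ge c\|\vartheta-\vartheta(\mu)\|$ on $\mathcal B$.

Call a function class with envelope $G$ *small* if, for all finitely supported $Q$ and $t\in(0,1]$, it can be covered in $L^2(Q)$ by $e^{C/t}$ balls of radius $t\|G\|_{L^2(Q)}$. Lipschitz parametric classes, bounded monotone classes and indicators of boxes are small. Sums and products of small classes are small (van der Vaart and Wellner, 1996, Sections 2.6, 2.7 and 2.10).

**Assumption 3 (Scores).** Let $\mathcal F$ consist of the constant $1$ and the coordinates of the $\psi_\vartheta$. If $m>1$, it also contains the entries of the $\nabla\psi_\vartheta$, which are assumed to exist and to have conditional mean $V_\vartheta$. The class $\mathcal F$ is small, with envelope $F$, and

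$$\mathbb E[F^4\mid X]\le C,\qquad \mathbb E\left[\|\psi_\vartheta-\psi_{\vartheta'}\|^2\mid X\right]\le C\|\vartheta-\vartheta'\|,\qquad \operatorname{Var}[\psi_\vartheta\mid X]\ge cI .$$

These conditions play the role of ATW's Assumptions 1–6. They require somewhat more smoothness, moments and nondegeneracy, but no convexity of a loss.

Next fix a set $S$ of $d\ge1$ *active* features and a radius $r\in(0,1]$. Let $U=\{y\in[0,1]^p:\|y-x\|\le r\}$, and write $y=(u,z)$ with $u=y_S$.

**Assumption 4 (Inactive features).** On $U$, $\theta(y)=\theta(u)$ depends only on $u$, and $\theta(\mu)=\theta(u)$ whenever $\mu$ is supported on $\{y\in U:y_S=u\}$. Moreover, on $U$,

$$\|M_\vartheta(u,z)-M_\vartheta(u',z)-M_\vartheta(u,z')+M_\vartheta(u',z')\|\le C\|u-u'\|\,\|z-z'\| .$$

Thus pooling over inactive features leaves $\theta$ unchanged, although it may change $\nu$. The assumption is vacuous when $d=p$.

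Define the influence function of the pooled parameter by

$$\phi_\mu(y)=b(\mu)^\top M_{\vartheta(\mu)}(y),\qquad b(\mu)^\top=-\xi^\top V_{\vartheta(\mu)}(\mu)^{-1}.$$

For a box $R$ of volume $|R|>0$, let $\mu_R$ be the law of $X$ given $X\in R$. Let $h_j(R)$ be its side lengths, and call $h(R)=\max_{j\in S}h_j(R)$ its *width*. The *contrast* of a split of $R$ into $R_1,R_2$ is the population version of $\bar\rho_1-\bar\rho_2$:

$$\Gamma=\int\phi_{\mu_R}\,d\mu_{R_1}-\int\phi_{\mu_R}\,d\mu_{R_2}.$$

**Assumption 5 (Visible heterogeneity).** For some $\lambda>0$, every box with $x\in R\subset U$ has an axis-aligned split with $\mu_R(R_1)\in[1/4,3/4]$ and $|\Gamma|\ge\lambda h(R)$.

The assumption says nothing about which split is best, or about the shapes of the cells the tree produces.

**Proposition 1.** *Suppose Assumptions 1, 2 and 4 hold.*

*(a) If, near $x_S$, $\theta$ is monotone in each active feature with difference quotients bounded away from zero, then Assumption 5 holds after reducing $r$.*

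*For the remaining parts, suppose $r=1$ and $\theta(\mu)=\int v\theta\,d\mu/\int v\,d\mu$ for a positive Lipschitz function $v$.*

*(b) Assumption 5 holds if the features are independent, $v$ is constant, and the condition in (a) holds on the whole cube.*

*(c) Fix $f$, $v$, $x$ and any continuously differentiable $\theta_0$. Assumption 5 holds for $\theta(u)=\theta_0(u)+\sum_{j\in S}\sum_{l=1}^{2p+1}a_{jl}u_j^l$ for Lebesgue-almost every array $(a_{jl})$.*

### 3.1 A Central Limit Theorem at the Optimal Rate

Let $D(y)$ be the distance from $y$ to $\Sigma=\{y\in U:y_S=x_S\}$. We say that the trees *localize at scale* $\delta_n$ if

$$\mathbb E\Big[\sup_{y\in L}D(y)\Big]\le C\delta_n. \tag{3}$$

Define

$$\kappa=\frac{\omega f_-}{2f_+},\qquad \chi=\min\Big\{1,\frac{\log\epsilon}{4\log\kappa}\Big\},\qquad \gamma=\frac{\chi}{d+2+2d\epsilon/\kappa^3},$$

with $\chi=1$ if $\epsilon=0$. The formula for $\gamma$ does not involve $p$, and $\gamma=1/(d+2)-O(\epsilon)$. We require

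$$(1-\kappa)^{\lfloor T/p\rfloor}\le r. \tag{4}$$

This holds with $T=0$ if $r=1$, and holds eventually for every $r$ if $T\to\infty$.

**Theorem 2.** *Under Assumptions 1–5, Specification 1, condition (4) and $k\le s^{2/(d+2)}$, the trees localize at scale $\delta_n=\kappa^{-3T}s^{-\gamma}$.*

The next result turns localization into a Gaussian limit, for any splitting rule. Set

$$\tau_n^2=\frac{s}{nk},\qquad \eta_n=\frac sn+\frac{\delta_n^2}{\tau_n^2},\qquad \ell_n=\log\Big(e+\frac{s\delta_n^d}{k}\Big).$$

**Theorem 3.** *Let Assumptions 1–4 hold. Suppose $L$ is a box of positive volume, determined by the data in $J_1$ and independent randomness, that contains between $k$ and $2k-1$ points of $J_1$ and satisfies (3). Suppose that $B\ge\delta_n^{-2}$ and that $\eta_n\ell_n^A\to0$ for every fixed $A$. Then there is a deterministic sequence $\sigma_n$ with*

$$\frac{\hat\theta(x)-\theta(x)}{\sigma_n}\Rightarrow\mathcal N(0,1),\qquad c\,\ell_n^{-C}\tau_n\le\sigma_n\le C\ell_n^C\tau_n. \tag{5}$$

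With $d=p$, fixed $k$, and the diameter bound used by ATW, this returns the range (1). The quantity $\ell_n$ replaces the factors of $\log n$ in earlier variance bounds. It compares the volume of a leaf with that of the region to which the leaf has been localized, and so it can grow arbitrarily slowly. Combining Theorems 2 and 3 gives our main result.

**Theorem 4.** *Let Assumptions 1–5 and Specification 1 hold, with $B\ge s^{2/3}$ and with (4) true for large $n$.*

*(i) If $k,T,\epsilon$ are fixed and $s\asymp n^\beta$ with $1/(1+2\gamma)<\beta<1$, then (5) holds.*

*(ii) Let $a_n\to\infty$ be any sequence with $a_n\le\log n$, and take*

$$s=\lfloor n/a_n\rfloor,\qquad k=\lfloor s^{2/(d+2)}/a_n^3\rfloor,\qquad \epsilon=O(1/\log n),\qquad T=o(\log a_n).$$

*Then (5) holds, and $\sigma_n\le a_n^2\,n^{-1/(d+2)}$ for all large $n$.*

### 3.2 Optimality

Let $\mathcal P$ consist of the models in which $X$ is uniform and $Y=\theta(X)+\mathcal N(0,1)$. Here $\theta$ takes values in $[0,d+1]$, depends only on the first $d$ features, and has difference quotients in $[1/2,3/2]$ in each of them. With the least-squares score, these models satisfy Assumptions 1–5 with $r=1$ and common constants. Thus Theorem 4(ii) holds uniformly over $\mathcal P$ with $T=0$. The following two-point bound, in the tradition of Stone (1980) and Low (1995), shows that its rate cannot be improved.

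**Proposition 5.** *Let $\tilde\theta_n$ be any estimator and $\sigma_n(\mathbb P)$ any positive numbers such that*

$$\sup_{\mathbb P\in\mathcal P}\ \sup_t\left|\mathbb P\big[\tilde\theta_n-\theta(x)\le t\,\sigma_n(\mathbb P)\big]-\Phi(t)\right|\to0 .$$

*Then $n^{1/(d+2)}\sup_{\mathbb P\in\mathcal P}\sigma_n(\mathbb P)\to\infty$.*

## 4. Adaptive Confidence Intervals

The variance can be estimated from the forest weights. Lechner (2018) uses a weight-based estimate for forests with a separate estimation sample; here no such sample is needed. With $e_j$ the coordinate vectors of $\mathbb R^m$, define $\hat V$ and $\hat\sigma_n$ by

$$\hat Ve_j=\sum_i\alpha_i\,\frac{\psi_{\hat\vartheta+\sqrt{\tau_n}e_j}(O_i)-\psi_{\hat\vartheta}(O_i)}{\sqrt{\tau_n}},\qquad \hat\sigma_n^2=\sum_i\alpha_i^2\big(\xi^\top\hat V^{-1}\psi_{\hat\vartheta}(O_i)\big)^2 .$$

These are well defined with probability tending to one.

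The leaf size in Theorem 4(ii) involves $d$. To estimate it, grow one pilot tree with the same $s,T,\epsilon$ and with $k=1$. Let $P^\circ$ be the first node on the path to $x$ that has at most $s^{3/4}$ points, and set

$$\hat d=\max\left\{1,\ \#\{j:h_j(P^\circ)\le s^{-1/(8p)}\}\right\}.$$

**Theorem 6.** *Under the conditions of Theorem 3, $\hat\sigma_n/\sigma_n\to_p1$. Under those of Theorem 4(ii), $\mathbb P[\hat d=d]\to1$. Hence, when $k$ is computed from $\hat d$, the interval $\hat\theta(x)\pm\Phi^{-1}(1-\alpha/2)\hat\sigma_n$ has asymptotic coverage $1-\alpha$ and length $O_P(a_n^2n^{-1/(d+2)})$.*

If $T\to\infty$, this procedure requires no knowledge of $S$, $d$, $r$ or the constants in the assumptions.

## 5. Applications

### 5.1 Quantile Regression

For the $q$-th quantile, $\psi_t=q-\mathbf 1\{Y\le t\}$. Let $\mathcal B$ be an interval that contains the range of $\theta$ in its interior. Suppose that, for $t$ in a neighborhood of $\mathcal B$, the conditional density is bounded away from zero and Lipschitz in $(t,y)$. Suppose also that the conditional distribution function has bounded first and second derivatives in $y$. Then Assumptions 2 and 3 hold.

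A mixture of distributions with a common $q$-th quantile has that same quantile. Assumption 4 therefore holds whenever this one quantile depends locally only on $y_S$. The rest of the conditional distribution may depend on all features.

### 5.2 Instrumental Variables and Randomized Experiments

Take $\psi_{\theta,\nu}=(Y-\theta W-\nu)(Z,1)^\top$, with a binary treatment $W$ and a binary instrument $Z$ independent of $X$. Suppose that:

- $v(y)=\operatorname{Cov}[Z,W\mid X=y]\ge c$;
- $v$, $\mathbb E[Y\mid X=y]$ and $\mathbb E[W\mid X=y]$ are twice continuously differentiable, and $\theta$ is Lipschitz;
- $\mathbb E[Y^4\mid X]\le C$ and $\operatorname{Var}[Y\mid X,W,Z]\ge c$.

Then $M_\vartheta(\mu)$ is affine in $\vartheta$ with determinant $\int v\,d\mu$, and $\theta(\mu)=\int v\theta\,d\mu/\int v\,d\mu$. So Assumptions 2–4 hold with $\mathcal B$ a large ball, whenever the treatment effect depends locally only on $y_S$. Baseline outcomes and compliance may depend on all features. The case $Z=W$ is a randomized experiment, and Proposition 1(b) covers the simulation model mentioned in the introduction.

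In both of these applications, suppose $\theta$ is continuously differentiable. The points at which each partial derivative is either nonzero or identically zero nearby form a dense open set. At each such point with $\nabla\theta(x)\neq0$, Proposition 1(a) applies, and $d$ is the number of nonzero partial derivatives.

### 5.3 Partial Effects with Local Centering

Let $v(y)=\operatorname{Var}[W\mid X=y]$ and $\theta(y)=\operatorname{Cov}[Y,W\mid X=y]/v(y)$. Following Robinson (1988) and ATW, center the data with uniformly bounded estimates $\hat g_Y,\hat g_W$ of the conditional means, here fitted on an independent sample:

$$\psi_t=\big(W-\hat g_W(X)\big)\big\{Y-\hat g_Y(X)-t\,(W-\hat g_W(X))\big\}.$$

Let $\Delta_Y,\Delta_W$ be the uniform errors of these estimates.

**Proposition 7.** *Suppose that $W$ is bounded, $v\ge c$, $\mathbb E[Y^4\mid X]\le C$ and $\operatorname{Var}[Y\mid X,W]\ge c$. Suppose Assumptions 1, 2, 4 and 5 hold for $M_t(y)=v(y)(\theta(y)-t)$, and that $\Delta_W(\Delta_W+\Delta_Y)=O_P(n^{-1/(d+2)})$. Then Theorems 4 and 6 remain true, with $\sigma_n$ depending on the auxiliary sample and its bounds holding with probability tending to one.*

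## 6. Discussion

Gradient-based splitting makes the rate of inference depend on the features that drive the parameter of interest. Over $\mathcal P$, that rate is the best possible for a centered Gaussian limit.

We do not claim the improved rate when Assumption 5 fails, as it does at the center of a pure interaction. The dependence of $\gamma$ on $\epsilon$ is not optimized. The results require fixed $p$ and $s/n\to0$, though the latter convergence may be arbitrarily slow. Out-of-bag centering is not covered.

## Appendix A. Proofs of the Main Results

We first state four lemmas, which are proved in Appendix B. Let $\mathcal W$ be the 1-Wasserstein distance, and let $Q_h=\{y\in[0,1]^p:\|y_S-x_S\|\le h\}$.

**Lemma 8.** *Under Assumptions 2 and 4, $c\le\|b(\mu)\|\le C$, and*

$$\|\vartheta(\mu)-\vartheta(\mu')\|+\|b(\mu)-b(\mu')\|\le C\,\mathcal W(\mu,\mu'), \tag{6}$$

$$\Big|\theta(\mu')-\theta(\mu)-\int\phi_\mu\,d\mu'\Big|\le C\,\mathcal W(\mu,\mu')^2, \tag{7}$$

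$$|\theta(\mu)-\theta(x)|\le C\int D\,d\mu,\qquad |\phi_\mu(y)|\le C\Big(D(y)+\int D\,d\mu\Big). \tag{8}$$

**Lemma 9.** *Under Assumptions 1, 2 and 4, consider a split on feature $j$ of a box with $x\in R\subset U$. Then $|\Gamma|\le Ch_j(R)$ if $j\in S$, and $|\Gamma|\le Ch_j(R)h(R)$ if $j\notin S$.*

**Lemma 10.** *For a small class $\mathcal G$ with envelope $G$, independent variables $O_i$ and real numbers $c_i$,*

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_ic_i\{g(O_i)-\mathbb Eg(O_i)\}\Big|\le C\Big(\mathbb E\sup_{g\in\mathcal G}\sum_ic_i^2g(O_i)^2\Big)^{1/4}\Big(\sum_ic_i^2\,\mathbb EG(O_i)^2\Big)^{1/4}.$$

*In particular, the left side is at most $C(\sum_ic_i^2\,\mathbb EG(O_i)^2)^{1/2}$.*

Write $a\preceq b$ for $a\le C\ell_n^Cb$. Let $q_L=1-(1-\mathbb P_X(L))^s$ be the probability that $N>0$ given $L$, and set

$$q_n=\mathbb E\,q_L,\qquad w(y)=\frac1{q_n}\,\mathbb E\Big[\frac{q_L\mathbf 1\{y\in L\}}{\mathbb P_X(L)}\Big].$$

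Note that $\mathbb E\,w(X)=1$.

**Lemma 11.** *Under the conditions of Theorem 3,*

$$1\preceq q_n,\qquad \mathbb E[N^{-2};N>0]\preceq k^{-2},\qquad \sup_yw(y)\preceq s/k,\qquad s/k\preceq\mathbb E\,w(X)^2 .$$

### Proof of Theorem 2

*Step 1: accurate nodes.* Let $\mathbb P_s$ be the empirical measure of $J_1$, and define

$$\Omega(h)=\sup\left\{\big|(\mathbb P_s-\mathbb P)\big(g\,\mathbf 1\{X\in R\}\big)\big| : g\in\mathcal F,\ R\subset Q_h\text{ a box}\right\}.$$

Lemma 10, with envelope $F\,\mathbf 1\{X\in Q_h\}$, gives $\mathbb E\,\Omega(h)\le C(h^d/s)^{1/2}$.

For a node $P\ni x$, let $h^+$ be its width rounded up to a power of two, so that $P\subset Q_{h^+}$. Call $P$ *accurate* if

$$\Omega(h^+)\le\zeta\,h(P)\,|P|\qquad\text{and}\qquad k\le\zeta s|P|, \tag{9}$$

where $\zeta$ is a sufficiently small constant. In an accurate node, the empirical and true probabilities of every sub-box differ by at most $\zeta\,\mathbb P_X(P)/f_-$. This has three consequences.

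- The node has at least $5k$ points, so it is split.
- Each child of an admissible split has $\mu_P$-mass at least $\omega/2$. The side that is cut is therefore multiplied by a factor in $[\kappa,1-\kappa]$.
- A split with masses in $[1/4,3/4]$ gives each child at least a fifth of the points, so it is admissible.

Let $R$ be $P$ or a child of an admissible split. By (9), the sample average over $R$ of any $g\in\mathcal F$ is within $C\zeta h(P)$ of $\mathbb E[g\mid X\in R]$, with $C$ independent of $\zeta$. Since $\hat\vartheta_P$ minimizes the norm of the average score, $\|M_{\hat\vartheta_P}(\mu_P)\|\le C\zeta h(P)$. Assumption 2 then gives

$$\|\hat\vartheta_P-\vartheta(\mu_P)\|+\|A_P-V_{\vartheta(\mu_P)}(\mu_P)\|\le C\zeta h(P),$$

where for $m=1$ we may take $A_P=V_{\vartheta(\mu_P)}(\mu_P)$. Hence every admissible split satisfies

$$|\bar\rho_1-\bar\rho_2-\Gamma|\le C\zeta h(P). \tag{10}$$

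*Step 2: greedy splits cut long sides.* For each box with $x\in R\subset U$, fix a split as in Assumption 5. At depth $T$ or more, call the split of a node $P\subset U$ a *miss* if the feature of this fixed split is not a candidate. Call every other split at these depths a *hit*.

At a hit in an accurate node $P\subset U$, the criterion (2) of the chosen split is at least that of the fixed split. By (10), the chosen split satisfies

$$\tfrac12\big(|\Gamma|+C\zeta h(P)\big)\ge\tfrac25(\lambda-C\zeta)h(P),$$

so $|\Gamma|\ge\lambda h(P)/2$ for small $\zeta$. By Lemma 9, its feature $j$ satisfies, for a constant $c_0\le1$,

$$h_j(P)\ge c_0h(P)\ \text{ if } j\in S,\qquad h_j(P)\ge c_0\ \text{ if } j\notin S. \tag{11}$$

*Step 3: the shape of the nodes.* Fix $h\in(0,1]$. Let $P$ be a node on the path to $x$ whose strict ancestors are all accurate and of width greater than $h$. By (4) and Step 1, the ancestors at depth $T$ or more lie in $U$.

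Each hit above $P$ cuts a side satisfying (11) and multiplies it by at most $e^{-\kappa}$. So the number of such hits is at most a deterministic integer

$$G_h\le C+(d/\kappa)\log(1/h).$$

Let $K'$ count the misses on the path to $x$ before hit number $G_h+1$, where the path is continued by hits after the leaf. Put $K=T+K'$. At most $K$ of the splits above $P$ are not hits.

Consider the last hit above $P$ on feature $j$. By (11), and since widths decrease along the path, it leaves a side of length at least $\kappa c_0h(P)$ if $j\in S$, and at least $\kappa c_0$ otherwise. If there is no such hit, the same bounds hold at the root. Each later split on $j$ multiplies the side by at least $\kappa$, and there are at most $K$ of these over all features. Therefore

$$|P|\ge c\,\kappa^Kh(P)^d,\qquad h_j(P)\ge c\,\kappa^K\quad(j\notin S). \tag{12}$$

*Step 4: the first inaccurate node.* Let $E_h$ be the event that the path to $x$ contains an inaccurate node of width greater than $h$. Define

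$$\Xi=(sh^{d+2})^{-1/2}+\sum_{i\ge0:\ 2^{-i}\ge h}2^{i(d+1)}\,\Omega(2^{-i}).$$

Summing a geometric series gives $\mathbb E\,\Xi\le C(sh^{d+2})^{-1/2}$.

On $E_h$, the first inaccurate node satisfies (12). If it violates the first condition in (9), then $\Xi\ge c\kappa^K$. If it violates the second, then

$$c\kappa^K\le\frac{k}{sh^d}\le(sh^{d+2})^{-d/(d+2)}.$$

Since $(d+2)/(2d)\le2$, in both cases $\Xi\ge c\kappa^{2K}$.

Put $z=\kappa^{-2\chi}$, so that $\epsilon z^2\le1$. Given the data and the earlier candidate sets, each split is a miss with probability at most $\epsilon$. Comparing each run of misses with a geometric variable gives

$$\mathbb E[z^{K'}\mid\text{data in }J_1]\le\Big(\frac{1-\epsilon}{1-\epsilon z}\Big)^{G_h+1}\le(1+\epsilon z)^{G_h+1}\le Ch^{-d\epsilon/\kappa^3}. \tag{13}$$

The variable $\Xi$ is a function of these data. By the inequalities of Markov and Jensen,

$$\mathbb P[E_h]\le C\kappa^{-2T}\,\mathbb E[\Xi^\chi z^{K'}]\le C\kappa^{-2T}\big(s^{-\gamma}/h\big)^{(d+2)/2+d\epsilon/\kappa^3}.$$

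The last exponent is at least $3/2$, and probabilities are at most one. So for all $h\in(0,1]$,

$$\mathbb P[E_h]\le C\kappa^{-2T}(s^{-\gamma}/h)^{3/2}. \tag{14}$$

A leaf is never accurate, so $h(L)>h$ implies $E_h$. Integrating (14) over $h\ge s^{-\gamma}$ gives $\mathbb E\,h(L)\le C\kappa^{-2T}s^{-\gamma}$.

Finally take $h=\kappa^T/2$. Outside $E_h$, induction on the depth shows that the first $T$ nodes are accurate, so $L\subset U$ by (4). Since $\min\{1,t^{3/2}\}\le t$, (14) gives $\mathbb P[L\not\subset U]\le C\kappa^{-3T}s^{-\gamma}$. The theorem follows from $\sup_LD\le h(L)+\mathbf 1\{L\not\subset U\}$. ∎

### Proof of Theorem 3

Write $\tilde O_P(a)$ for $O_P(\ell_n^Ca)$, and $\tilde o_P(a)$ for $O_P(\ell_n^C\eta_n^ca)$. By hypothesis, $\tilde O_P(1)\,\tilde o_P(1)=\tilde o_P(1)=o_P(1)$. We also use $\tau_n^2\le\eta_n$ and $\delta_n\le\tau_n\eta_n^{1/2}$.

Let $\mu_n$ have density $w$ with respect to $\mathbb P_X$. Put $\vartheta_n=\vartheta(\mu_n)$, $V_n=V_{\vartheta_n}(\mu_n)$, $b_n=b(\mu_n)$, and

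$$\rho_i^*=b_n^\top\{\psi_{\vartheta_n}(O_i)-M_{\vartheta_n}(X_i)\},\qquad \sigma_n^2=n^{-1}\,\mathbb E\big[w(X_1)^2\rho_1^{*2}\big].$$

By Assumption 3, $\sigma_n^2\asymp n^{-1}\mathbb E\,w(X)^2$. Lemma 11 then gives the bounds on $\sigma_n$ in (5).

*Step 1: the Gaussian term.* Let $\bar\alpha_i=\mathbb E[\alpha_{bi}\mid O_1,\dots,O_n]$. By honesty, $\alpha_i$ and $\bar\alpha_i$ depend on $O_i$ only through $X_i$. Given $L$, the mean of $1/(1+\operatorname{Bin}(s-1,\mathbb P_X(L)))$ is $q_L/(s\,\mathbb P_X(L))$. Hence

$$\mathbb E[\bar\alpha_i\mid O_i]=q_nw(X_i)/n. \tag{15}$$

For any $g$, the sum $\sum_i\bar\alpha_ig(O_i)$ is a $U$-statistic of order $2s$. Its kernel has variance at most $v_g=\mathbb E(\sum_i\alpha_{bi}g(O_i))^2$. By Hoeffding's (1948) decomposition, its variance is at most $(2s/n)v_g$, and its mean squared distance from its Hájek projection is at most $(2s/n)^2v_g$.

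Let $\hat q=\sum_i\bar\alpha_i$, let $\hat\mu$ put mass $\bar\alpha_i/\hat q$ on $X_i$, and set $\bar\vartheta=\vartheta(\hat\mu)$. Apply the variance bound to the bounded functions $1$, $M_{\vartheta_n}$ and $V_{\vartheta_n}$. With Assumption 2 and $1\preceq q_n$, this gives

$$|\hat q/q_n-1|+\|\bar\vartheta-\vartheta_n\|+\|V_{\bar\vartheta}(\hat\mu)-V_n\|=\tilde O_P(\eta_n^{1/2}). \tag{16}$$

By (3) and (15), $q_n\int D\,d\mu_n=\mathbb E\sum_i\bar\alpha_iD(X_i)\le C\delta_n$. Using (8), we get

$$\int D\,d\mu_n\preceq\delta_n,\qquad \theta(\hat\mu)-\theta(x)=\tilde O_P(\delta_n)=\tilde o_P(\tau_n). \tag{17}$$

For $g=\rho^*$, honesty gives $v_g\le C\,\mathbb E[N^{-1};N>0]\preceq1/k$. It also gives $\mathbb E[\bar\alpha_j\rho_j^*\mid O_i]=0$ for $j\ne i$. By (15), the Hájek projection is therefore $q_nn^{-1}\sum_iw(X_i)\rho_i^*$, and

$$\hat q^{-1}\sum_i\bar\alpha_i\rho_i^*=\frac1n\sum_iw(X_i)\rho_i^*+\tilde o_P(\tau_n). \tag{18}$$

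The fourth-moment Lyapunov ratio of the last sum is at most $C\,\mathbb Ew^4/\{n(\mathbb Ew^2)^2\}\preceq\tau_n^2$, which tends to zero. So (18), divided by $\sigma_n$, converges to $\mathcal N(0,1)$.

*Step 2: the score process.* Define

$$\Psi(\vartheta)=\hat q^{-1}\sum_i\alpha_i\psi_\vartheta(O_i),\qquad \mathcal E(\vartheta)=\Psi(\vartheta)-M_\vartheta(\hat\mu).$$

We claim that

$$\sup_\vartheta\|\mathcal E(\vartheta)\|=\tilde O_P(\tau_n),\qquad \sup_{\|\vartheta-\vartheta_n\|\le\eta_n^{1/4}}\|\mathcal E(\vartheta)-\mathcal E(\vartheta_n)\|=\tilde o_P(\tau_n). \tag{19}$$

Write $\hat q\,\mathcal E=\mathcal E_0+\mathcal E_1$, where

$$\mathcal E_0(\vartheta)=\sum_i\bar\alpha_i\{\psi_\vartheta(O_i)-M_\vartheta(X_i)\},\qquad \mathcal E_1(\vartheta)=\sum_i(\alpha_i-\bar\alpha_i)\psi_\vartheta(O_i).$$

Given the data, $\mathcal E_1$ is a centered average over independent trees. By Jensen's inequality, $B^{-1}\sum_b(\sum_i\alpha_{bi}g(O_i))^2\le\sum_i\alpha_ig(O_i)^2$ for every $g$. Symmetrization over trees and the entropy bound used for Lemma 10 then give

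$$\mathbb E\sup_\vartheta\|\mathcal E_1(\vartheta)\|\le CB^{-1/2}\Big(\mathbb E\sum_i\alpha_iF(O_i)^2\Big)^{1/2}\le C\delta_n .$$

For $\mathcal E_0$ we use Hoeffding's (1963) blocking device. Permute the sample at random, grow $\lfloor n/2s\rfloor$ trees on disjoint blocks, and let $c_i$ be the weights of this small forest. Then $\bar\alpha_i=\mathbb E[c_i\mid\text{data}]$. By Jensen's inequality, it suffices to bound the expected suprema with $c_i$ in place of $\bar\alpha_i$. Lemma 11 gives

$$\mathbb E\sum_ic_i^2\preceq\tau_n^2,\qquad \mathbb E\sum_ic_i^4\preceq(s/n)^3k^{-2}\le\tau_n^4\eta_n .$$

Condition on all features, all randomization, and the data used to grow these trees. The $c_i$ are then fixed, and the $O_i$ with $c_i\neq0$ are independent with their conditional laws given $X_i$. Lemma 10 yields $\mathbb E\sup\|\mathcal E_0\|\preceq\tau_n$.

Now let $g$ range over the coordinates of $\psi_\vartheta-\psi_{\vartheta_n}$ with $\|\vartheta-\vartheta_n\|\le\eta_n^{1/4}$. Assumption 3 and Lemma 10, applied to the class of squares, give

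$$\mathbb E\sup_g\sum_ic_i^2g(O_i)^2\le C\eta_n^{1/4}\,\mathbb E\sum_ic_i^2+C\Big(\mathbb E\sum_ic_i^4\Big)^{1/2}\preceq\tau_n^2\eta_n^{1/4}.$$

By Lemma 10 and Hölder's inequality, the expected supremum of $\|\mathcal E_0(\vartheta)-\mathcal E_0(\vartheta_n)\|$ over this ball is $\preceq\tau_n\eta_n^{1/16}$. Since $1/\hat q=\tilde O_P(1)$, this proves (19).

*Step 3: linearization.* We follow Pakes and Pollard (1989), but expand around the random point $\bar\vartheta$. We have $\|\Psi(\hat\vartheta)\|\le\|\Psi(\bar\vartheta)\|=\|\mathcal E(\bar\vartheta)\|$. So Assumption 2 gives $\|\hat\vartheta-\bar\vartheta\|\le C\sup\|\mathcal E\|=\tilde O_P(\tau_n)$.

Let $\vartheta'$ be any random point with $\vartheta'-\bar\vartheta=\tilde O_P(\tau_n)$. With probability tending to one, it lies in $\mathcal B$ and within $\eta_n^{1/4}$ of $\vartheta_n$. Taylor's theorem, (16) and (19) give

$$\Psi(\vartheta')=V_n(\vartheta'-\bar\vartheta)+\mathcal E(\vartheta_n)+\tilde o_P(\tau_n).$$

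The choice $\vartheta'=\bar\vartheta-V_n^{-1}\mathcal E(\vartheta_n)$ shows that $\min\|\Psi\|=\tilde o_P(\tau_n)$. The choice $\vartheta'=\hat\vartheta$ then shows that

$$\hat\theta(x)-\theta(\hat\mu)=b_n^\top\mathcal E(\vartheta_n)+\tilde o_P(\tau_n)=\hat q^{-1}\sum_i\bar\alpha_i\rho_i^*+\tilde o_P(\tau_n).$$

Combine this with (17) and (18), and note that $\tilde o_P(\tau_n)=o_P(\sigma_n)$. Every bound depends on the distribution only through the constants in the assumptions, so the convergence is uniform. ∎

### Proof of Theorem 4

Take $\delta_n$ from Theorem 2. Since $\delta_n\ge s^{-1/3}$, the condition on $B$ in Theorem 3 holds.

In case (i), $\eta_n=O(n^{\beta-1}+n^{1-\beta(1+2\gamma)})$ decays polynomially, while $\ell_n=O(\log n)$.

In case (ii), $s^{-\gamma}\asymp s^{-1/(d+2)}$, so

$$\delta_n=a_n^{o(1)}s^{-1/(d+2)},\qquad \tau_n\asymp a_ns^{-1/(d+2)}=O\big(a_n^{4/3}n^{-1/(d+2)}\big).$$

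Hence $\eta_n=O(1/a_n)$ and $\ell_n=O(\log a_n)$. In both cases Theorem 3 applies and gives the claims. ∎

### Proof of Theorem 6

*The variance estimate.* The estimate $\hat\sigma_n$ does not change when the weights are divided by $\hat q$, so we normalize them in this way. By (16), (19) and Taylor's theorem, $\hat V=V_n+\tilde o_P(1)$.

Given $X_i$, the variable $(n/s)\bar\alpha_i$ is a $U$-statistic of order $2s-1$ in the other observations. Therefore

$$\mathbb E\sum_i\Big(\bar\alpha_i-\frac{q_nw(X_i)}n\Big)^2\le n\Big(\frac sn\Big)^2\,\frac{2s}n\,\frac{\mathbb E[N^{-1};N>0]}s\preceq\tau_n^2\eta_n .$$

Also $\mathbb E\sum_i(\alpha_i-\bar\alpha_i)^2\le1/B\le\tau_n^2\eta_n$. By honesty, both bounds persist up to constants when the $i$-th term is multiplied by $F(O_i)^2$. Set

$$H(\vartheta)=n^{-2}\sum_iw(X_i)^2\psi_\vartheta(O_i)\psi_\vartheta(O_i)^\top .$$

The triangle inequality in $\mathbb R^n$ and (16) now give $\hat\sigma_n=(b_n^\top H(\hat\vartheta)b_n)^{1/2}+\tilde o_P(\tau_n)$.

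Let $\bar H(\vartheta)=\mathbb EH(\vartheta)$. Lemmas 10 and 11 give $\mathbb E\sup\|H-\bar H\|\le Cn^{-3/2}(\mathbb Ew^4)^{1/2}\preceq\tau_n^3$. Assumption 3 gives $\|\bar H(\hat\vartheta)-\bar H(\vartheta_n)\|\le C\sigma_n^2\|\hat\vartheta-\vartheta_n\|^{1/2}$. Finally, by (8) and (17),

$$0\le b_n^\top\bar H(\vartheta_n)b_n-\sigma_n^2=n^{-1}\,\mathbb E\big[w(X)^2\phi_{\mu_n}(X)^2\big]\preceq\tau_n^2\int|\phi_{\mu_n}|\,d\mu_n\preceq\tau_n^2\delta_n .$$

Together these bounds show that $\hat\sigma_n/\sigma_n\to_p1$.

*The dimension estimate.* Apply the proof of Theorem 2 to the pilot tree with $h=s^{-0.3/d}$. Since $0.3/d<1/(d+2)$ and $\kappa^{-T}=s^{o(1)}$, (14) gives $\mathbb P[E_h]\to0$. By (13), $K'=O_P(1)$.

The set $Q_h$ contains $O_P(s^{0.7})$ points of $J_1$, while each strict ancestor of $P^\circ$ contains more than $s^{3/4}$. So with probability tending to one, these ancestors all have width greater than $h$ and are accurate. Then (12) holds for $P^\circ$, and accuracy of its parent gives $|P^\circ|\le Cs^{-1/4}$.

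The active sides of $P^\circ$ are thus at most $C\kappa^{-K}s^{-1/(4d)}$, and its inactive sides are at least $c\kappa^K$. The threshold $s^{-1/(8p)}$ separates them with probability tending to one. On that event, the procedure coincides with the one that uses the true $d$. ∎

## Appendix B. Technical Results

### Proof of Lemma 8

Assumption 2 implies $\|V_{\vartheta(\mu)}(\mu)^{-1}\|\le1/c$. Since $V$ is bounded, both bounds on $\|b(\mu)\|$ follow. Write $\vartheta=\vartheta(\mu)$ and $\vartheta'=\vartheta(\mu')$. Then

$$c\|\vartheta-\vartheta'\|\le\|M_\vartheta(\mu')\|=\|M_\vartheta(\mu')-M_\vartheta(\mu)\|\le C\,\mathcal W(\mu,\mu').$$

Together with the Lipschitz property of $V$, this gives (6). Taylor expansion yields

$$0=M_{\vartheta'}(\mu')=M_\vartheta(\mu')+V_\vartheta(\mu)(\vartheta'-\vartheta)+O\big(\mathcal W(\mu,\mu')^2\big),$$

and multiplying by $b(\mu)^\top$ gives (7).

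Let $\Pi$ be the coordinatewise projection onto $\Sigma$, and let $\mu^0$ be the image of $\mu$ under $\Pi$. Then $\mathcal W(\mu,\mu^0)\le\int D\,d\mu$, and $\theta(\mu^0)=\theta(x)$ by Assumption 4.

For $y\in\Sigma$, apply (7) to $\mu^0$ and its mixture with weight $t$ on the point $y$. Both measures have parameter $\theta(x)$, so $t\,\phi_{\mu^0}(y)=O(t^2)$. Hence $\phi_{\mu^0}$ vanishes on $\Sigma$. Now (8) follows from (6), by comparing $\theta(\mu)$ with $\theta(\mu^0)$ and $\phi_\mu(y)$ with $\phi_{\mu^0}(\Pi y)=0$. ∎

### Proof of Lemma 9

Abbreviate $h=h(R)$, $h_j=h_j(R)$ and $\mu=\mu_R$. By (8), $|\phi_\mu|\le Ch$ on $R$. By Assumption 1, the laws of the features other than $j$ in the two children differ by at most $Ch_j$ in total variation. Therefore

$$|\Gamma|\le Chh_j+\sup|\phi_\mu(y)-\phi_\mu(y')|,$$

where $y,y'\in R$ differ only in coordinate $j$. The supremum is at most $Ch_j$, which settles the case $j\in S$.

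For $j\notin S$, the difference equals $b(\mu)^\top\{M_{\vartheta(\mu)}(u,z)-M_{\vartheta(\mu)}(u,z')\}$ with $\|z-z'\|\le h_j$. Let $\mu^0$ be as in the previous proof, so that $\mathcal W(\mu,\mu^0)\le h$. Make three replacements in turn:

1. Replace $b(\mu)$ by $b(\mu^0)$. This costs $Chh_j$, by (6) and because $M$ is Lipschitz in $y$.
2. Replace $\vartheta(\mu)$ by $\vartheta(\mu^0)$. This costs $Chh_j$, by (6) and because $V$ is Lipschitz in $y$.
3. Replace $u$ by $x_S$. This costs $Chh_j$, by Assumption 4.

What remains is $\phi_{\mu^0}(x_S,z)-\phi_{\mu^0}(x_S,z')=0$. ∎

### Proof of Lemma 10

Symmetrize, and apply Dudley's entropy bound conditionally on the $O_i$ (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.8). Put $\|g\|_c^2=\sum_ic_i^2g(O_i)^2$ and $\varrho=\sup_g\|g\|_c$, so that $\varrho\le\|G\|_c$. The resulting bound is

$$C\,\mathbb E\int_0^\varrho\big(1+\|G\|_c/t\big)^{1/2}dt\le C\,\mathbb E\big(\varrho\,\|G\|_c\big)^{1/2}.$$

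Hölder's inequality completes the proof. ∎

### Proof of Lemma 11

Let $\mathcal H(h,v)=\{y\in Q_h:\prod_j|y_j-x_j|\le v\}$. This set contains every box $R$ with $x\in R\subset Q_h$ and $|R|\le v$. For $a\le1$, the set $\{t\in[0,1]^p:\prod_jt_j\le a\}$ has volume $a\sum_{i<p}\log^i(1/a)/i!$. Rescaling the active coordinates gives

$$|\mathcal H(h,v)|\le Cv\log^p(e+h^d/v). \tag{20}$$

*Leaves are not too small.* Let $t\ge1$. By (3), $\mathbb P[L\not\subset Q_{t^3\delta_n}]\le Ct^{-3}$. If $L\subset Q_{t^3\delta_n}$ and $|L|\le k/(st)$, then the deterministic set $\mathcal H(t^3\delta_n,k/(st))$ contains at least $k$ points of $J_1$. The bound $\mathbb P[\operatorname{Bin}(s,a)\ge k]\le\min\{1,(esa/k)^k\}$ and (20) give

$$\mathbb P\Big[|L|\le\frac k{st}\Big]\le\frac C{t^3}+\Big(\frac{C(\ell_n+\log t)^p}t\Big)^{\min\{k,3\}}. \tag{21}$$

For $k\ge3$, integrating (21) against $2t\,dt$ shows that $\mathbb E\min\{1,(s|L|)^{-2}\}\preceq k^{-2}$. For $k\le2$ this is trivial.

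For $N\ge1$ we have $N^{-2}\le6/\{(N+1)(N+2)\}$. Given $L$, the right side has mean at most $6/(s\,\mathbb P_X(L))^2$. This proves the second claim of the lemma. Similarly,

$$q_nw(y)\le s\,\mathbb E\min\{1,(s\,\mathbb P_X(L))^{-1}\}\preceq s/k. \tag{22}$$

Now take $t=A\ell_n^p$ in (21), with $A$ a large constant. Since $q_L\ge c\min\{1,s|L|\}$, we have $q_L\ge c\,\ell_n^{-p}$ with probability at least $0.9$. This proves the first claim, and (22) gives the third.

*Leaves are not too large.* Choose $h=C\delta_n$ so that $\mathbb P[L\subset Q_h]\ge0.9$, and let $v=A'k\ell_n/s$. If $L\subset Q_h$ and $|L|>v$, then $L$ contains an open box with a corner at $x$, sides that are powers of two, and volume at least $4^{-p}v$.

There are at most $C\ell_n^p$ such boxes in $Q_h$. For large $A'$, Chernoff's bound shows that each has fewer than $2k$ points of $J_1$ with probability at most $e^{-cA'\ell_n}$. Since $L$ has fewer than $2k$ points, a large enough $A'$ gives $\mathbb P[L\subset Q_h,\ |L|>v]\le0.1$.

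So with probability at least $0.7$, both $L\subset\mathcal H=\mathcal H(h,v)$ and $q_L\ge c\,\ell_n^{-p}$. It follows that $1\preceq\mathbb E[w(X);X\in\mathcal H]$. By (20), $\mathbb P_X(\mathcal H)\preceq k/s$. The Cauchy–Schwarz inequality gives the last claim. ∎

### Proof of Proposition 1

(a) Let $x\in R\subset U$ and $h=h(R)$. Let $\mu_u$ be the law $\mu_R$ conditioned on $X_S=u$. Assumption 1 gives $\mathcal W(\mu_u,\mu_R)\le Ch$. By (7) and Assumption 4,

$$\int\phi_{\mu_R}\,d\mu_u=\theta(u)-\theta(\mu_R)+O(h^2).$$

Split the longest active side at its midpoint. The children have masses $1/2+O(h)$, and in each of them the density of $X_S$ is within a factor $1+O(h)$ of uniform. By (6), $\theta$ varies by $O(h)$ on $R$. If $\lambda_0$ bounds the absolute difference quotients from below, then $|\Gamma|\ge\lambda_0h/2-Ch^2$ for small $h$.

The requirement of Assumption 5 is therefore met by all boxes of width at most some $h_0>0$, whatever their inactive sides. It remains to take $r\le h_0/2$.

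(b) By (7), $\phi_\mu=v\,(\theta-\theta(\mu))/\int v\,d\mu$, which equals $\theta-\theta(\mu)$ for constant $v$. Split the longest active side at its conditional median. Couple the two children by matching the quantiles of this coordinate and keeping the other coordinates equal. Matched values differ by at least $f_-h(R)/(2f_+)$, so $|\Gamma|\ge\lambda_0f_-h(R)/(2f_+)$.

(c) The use of a generic perturbation is in the spirit of smoothed analyses of decision trees (Brutzkus, Daniely and Malach, 2020). For almost every array, the active partial derivatives at $x$ are nonzero, so the proof of (a) handles boxes of width at most some $h_0$.

Describe a box by its $2p$ endpoints, allowing sides of length zero, and describe its points by relative coordinates $t\in[0,1]^p$. For $t_0\in(0,1)$, the masses and the contrast of the split $\{t_j\le t_0\}$ extend continuously to all such boxes. Let $\Gamma^*(R)$ be the supremum of $|\Gamma|$ over splits with masses in $(1/4,3/4)$. It is lower semicontinuous. By compactness of the set of boxes with $h(R)\ge h_0$, it suffices to show that, for almost every array, $\Gamma^*(R)>0$ whenever $h(R)>0$.

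Suppose $\Gamma^*(R)=0$ and $h_j(R)>0$ for some $j\in S$. Since $\phi_{\mu_R}$ has mean zero,

$$\int_{\{t_j\le t_0\}}fv\,\big(\theta-\theta(\mu_R)\big)\,dt=0$$

for all $t_0$ in an open interval. Differentiating shows that the $fv$-weighted mean of $\theta$ over the section $\{t_j=t_0\}$ is constant on that interval.

Choose $2p+2$ rational values of $t_0$ in the interval. Up to an additive constant, the values of $\sum_la_{jl}u_j^l$ at the corresponding points are determined by $R$ and the coefficients of the other features. By Lagrange interpolation, the $2p+1$ coefficients $a_{jl}$ are a locally Lipschitz function of those coefficients and the $2p$ endpoints of $R$. The array thus lies in a locally Lipschitz image of a set of lower dimension, which is a null set. There are only countably many choices of $j$ and of the rational values. ∎

### Proof of Proposition 5

Suppose that $\sup_{\mathbb P}\sigma_n(\mathbb P)\le An^{-1/(d+2)}$ along a subsequence. Fix $t>0$, put $h=tn^{-1/(d+2)}$, and let

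$$\theta_0(y)=\sum_{j\le d}y_j,\qquad \theta_1(y)=\theta_0(y)+\tfrac12\big(h-\|y_S-x_S\|\big)_+ .$$

Both models belong to $\mathcal P$ for large $n$. The Kullback–Leibler divergence between the two laws of the sample is at most $Cnh^{d+2}=Ct^{d+2}$.

The event $\{\tilde\theta_n>\theta_0(x)\}$ has probability tending to $1/2$ under $\theta_0$. Under $\theta_1$, its probability along the subsequence is at least $\Phi(t/2A)-o(1)$. Pinsker's inequality gives

$$\Phi(t/2A)-\tfrac12\le Ct^{(d+2)/2}.$$

As $t\to0$, the left side is of order $t$ and the right side is $o(t)$, a contradiction. ∎

### Proof of Proposition 7

Condition on the auxiliary sample. The score satisfies Assumption 3 with fixed constants, and direct expansion gives

$$\iota:=\sup_{t,y}\big|\mathbb E[\psi_t\mid X=y]-M_t(y)\big|\le C\Delta_W(\Delta_W+\Delta_Y).$$

By tightness, it suffices to prove the claims uniformly on the event $\iota\le\Lambda s^{-1/(d+2)}$, for each fixed $\Lambda$.

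In the proof of Theorem 2, the error in the node averages of the score increases by $\iota$. This bound is used only at nodes of width greater than $h$. If $h\ge\Lambda s^{-1/(d+2)}/\zeta$, the increase is at most $\zeta h(P)$ and the argument is unchanged. For smaller $h$, (14) is trivial with a constant depending on $\Lambda$.

In the proofs of Theorems 3 and 6, center $\rho_i^*$ and $\mathcal E_0$ at the exact conditional mean of the score. Then $\mathcal E$ acquires an extra term bounded by $\iota\le\Lambda\delta_n$, which is negligible in the same way as $\mathcal E_1$. In the last display of the variance argument, $\phi_{\mu_n}$ becomes $\phi_{\mu_n}+O(\iota)$, and the bound is unchanged.

The value of $\Lambda$ enters the bounds on $\sigma_n$ only through multiplicative constants. These are absorbed by one further power of $\ell_n$, since $\ell_n\to\infty$ in both cases of Theorem 4. ∎
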